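# Treatment Effect Modifier Discovery on an Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a covariate modifies a treatment effect depends on the scale on which the effect is measured. On the absolute scale, randomization makes an outcome model unnecessary. On scales such as the hazard ratio, existing guarantees require an accurate estimate of prognosis, which is rarely available in high dimensions. We remove both the choice of scale and the prognostic model. Suppose that treatment shifts some unknown increasing transformation of the outcome, and let every patient have a different, unknown outcome distribution, restricted only by density bounds. This setting contains location, accelerated failure time, proportional odds and Cox models with unstructured prognostic effects. For every class of effect functions and every configuration of covariates, we prove that the effect function can be estimated, up to its unit of measurement, with the minimax risk of ordinary Gaussian regression over that class. The comparison loses only constant factors in the risk and noise level, and an additive $(\log n)^2/n$. No smoothness of the transformation is assumed. For sparse linear effects, a polynomial-time algorithm attains the regression rate under a sparse eigenvalue condition. The corresponding statement for binary outcomes is false, even with a known link.

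## 1 Introduction

Treatment effect modifiers (TEMs) are baseline covariates along which the effect of a treatment varies. The definition presupposes a scale. A therapy that doubles every patient's survival time has no modifiers on the relative scale, yet every prognostic covariate modifies its absolute effect. A screen of thousands of biomarkers on the wrong scale may therefore return prognostic markers in place of predictive ones.

Boileau et al. (2023) define TEM variable importance parameters (TEM-VIPs) by regressing an effect function on one covariate at a time. Their absolute TEM-VIP can be estimated in a randomized trial with a misspecified outcome regression. Their theory for the relative TEM-VIP requires that regression to converge faster than $n^{-1/4}$, even in a trial, and they set hazard ratios aside as noncollapsible. They suggest that robustness might be recovered in semiparametric models.

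The same division runs through the literature. Known assignment probabilities protect analyses of additive effects (Tian et al., 2014; Nakamura and Emoto, 2026). On other scales, omitting prognostic covariates biases even a randomized comparison (Gail et al., 1984). Gao and Hastie (2021) estimate heterogeneous differences in natural parameters, with an extension to log hazard ratios, and their error bound contains the squared nuisance error. Ge and Díaz (2026) use fitted outcome regressions for conditional odds and risk ratios, and Fan et al. (2026) assume sparse main effects in the Cox model. For the mean log odds ratio, Jin and Syrgkanis (2025) show that a squared nuisance error is unavoidable.

Learning the scale from the data goes back to Box and Cox (1964). Han (1987), Horowitz (1996) and Chiappori et al. (2015) allow an unspecified transformation, but assume a regression index or smooth conditional distributions in fixed dimension. The closest precedents for our model are Robins and Tsiatis (1991), who leave prognosis unrestricted but fix the scale, and Abrevaya (1999), who allows an unknown scale and individual fixed effects. The latter uses repeated outcomes per individual and a continuously distributed index of fixed dimension.

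We allow the scale to be unknown and give each patient their own outcome distribution. Each patient contributes one observation, so these distributions cannot be estimated. Theorem 1 shows that the effect function is nevertheless as easy to learn, up to a positive factor, as if it were observed directly with Gaussian noise. The covariates may be discrete or perfectly collinear. In the Cox model with $s$ modifiers among $p$ covariates, the squared error is of order $\{s\log(ep/s)+(\log n)^2\}/n$ for every bounded prognostic function. Theorem 2 gives a polynomial-time version.

The remainder of the article proceeds as follows. Section 2 presents the model, its identifiability and the minimax theorem. Section 3 treats computation in high dimensions, Section 4 treats binary outcomes, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Continuous and Time-to-Event Outcomes

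### 2.1 Problem Setting

Consider $n\ge3$ independent patients with covariates $W_i\in\mathbb R^p$, treatments $A_i\in\{0,1\}$ and potential outcomes $Y_i^{(0)},Y_i^{(1)}$. We condition on the covariates throughout and write $F_{ia}(y)=\mathbb P(Y_i^{(a)}\le y)$. For $v\in\mathbb R^n$, let $\|v\|_n^2=n^{-1}\sum_iv_i^2$.

The analyst fixes a window $[y_0,y_1]$ of outcome values, such as a period within follow-up. Nothing is assumed about outcomes outside it.

**(A1)** *Common effect scale: There are an increasing homeomorphism $h:[y_0,y_1]\to[0,1]$, a vector $\tau\in[-1/4,1/4]^n$ and functions $G_1,\dots,G_n$ such that*
$$F_{ia}(y)=G_i\big(h(y)-a\tau_i\big),\qquad y\in[y_0,y_1],\quad a\in\{0,1\}.$$

**(A2)** *Density bounds: All difference quotients of each $G_i$ on $[-1/4,5/4]$ lie in $[1/\kappa,\kappa]$.*

The objects $h$, $\tau$ and $G_i$ are unknown. A1 says that treatment shifts the distribution of $h(Y_i)$ by $\tau_i$, and that the window is at least four times as wide as the largest shift. It does not restrict the dependence between potential outcomes. A2 does not relate $G_i$ to $W_i$ or to any other patient. Subject to these bounds, the model contains the following cases, with $\tau$ proportional to $\theta$ in each.

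- *Absolute effects.* $Y_i^{(1)}$ is distributed as $Y_i^{(0)}+\theta_i$, and $h$ is affine.
- *Relative effects.* $Y_i^{(1)}$ is distributed as $e^{\theta_i}Y_i^{(0)}$, and $h$ is affine in $\log y$.
- *Cox models.* The cumulative hazard is $\Lambda(y)e^{f_i-a\theta_i}$, where $\Lambda$ is unknown, continuous and strictly increasing, and the $f_i$ are arbitrary bounded numbers. With $L=\log\{\Lambda(y_1)/\Lambda(y_0)\}$, take $h=L^{-1}\log\{\Lambda/\Lambda(y_0)\}$, $\tau=\theta/L$ and $G_i(v)=1-\exp\{-\Lambda(y_0)e^{f_i+Lv}\}$. Unmeasured frailty is allowed too, since A1 and A2 are preserved by averaging over $f_i$.
- *Proportional odds models.* The same construction applies with baseline odds in place of $\Lambda$ and logistic $G_i$.

### 2.2 Causal Parameter

The unit of $\tau$ is set by the arbitrary normalization of $h$, and it has no bearing on which covariates are TEMs. We therefore measure the error of an estimate $t\in\mathbb R^n$ by
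$$\mathcal L(t)=\min_{c\ge0}\|\tau-ct\|_n .$$
The scale-free TEM-VIP of covariate $j$ is the sample correlation
$$\Theta_j=\operatorname{corr}_n\big(\tau,(W_{ij})_{i\le n}\big),$$
with correlations involving a constant vector set to zero. In the first two cases above, $\Theta_j$ is the standardized version of the absolute or relative TEM-VIP of Boileau et al. (2023), evaluated at the empirical covariate distribution.

### 2.3 Identifiability Through Observed Data

The data enter only through estimates of the individual distribution functions.

**(A3)** *Observed surrogates: We observe independent pairs of random functions $(I_{i0},I_{i1})$. Each function is a sum of at most two terms $y\mapsto\omega\,1\{Z\le y\}$, with random $(\omega,Z)$ and $|\omega|\le M$. Moreover,*
$$\frac1n\sum_{i=1}^n\max_a\sup_{y\in[y_0,y_1]}\big|\mathbb EI_{ia}(y)-F_{ia}(y)\big|^2\le\eta^2 .$$

In a trial with assignment probabilities $g_{ia}\ge1/M$, A3 holds with $\eta=0$ for
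$$I_{ia}(y)=1\{A_i=a\}\,1\{Y_i\le y\}/g_{ia}.$$
Under conditionally independent right censoring with a known law, one also weights observed events by the inverse probability of remaining uncensored. If that probability is bounded below up to $y_1$, then again $\eta=0$.

**Remark 1.** The tolerance $\eta$ accommodates weights estimated from a separate sample. In an unconfounded observational study, let $\omega=1\{A_i=a\}/\hat g_{ia}$ and draw $Y_{ia}^*$ from a fitted distribution $\hat F_{ia}$. Then $\omega1\{Y_i\le y\}+(1-\omega)1\{Y^*_{ia}\le y\}$ has bias $(g_{ia}/\hat g_{ia}-1)(F_{ia}-\hat F_{ia})(y)$, so $\eta$ is the usual doubly robust product of errors.

From here on, $C,C_0,C_1,\dots$ are positive constants depending only on $\kappa$ and $M$. The estimators may use $\kappa$, $M$ and $\eta$.

Let $m=4n$ and $U=\{1/m,2/m,\dots,1\}$. Let $\mathbb D$ be the set of vectors in $[-1/4,1/4]^n$ whose entries are multiples of $1/m$. A *candidate* consists of $t\in\mathbb D$ and nondecreasing cutpoints $q:U\to[y_0,y_1]$. It asserts that $q(u)$ under control and $q(u+t_i)$ under treatment are matching quantiles for patient $i$. This is a conditional form of the shift function of Doksum (1974).

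Put $J_i=\{u\in U:u+t_i\in U\}$. For arrays indexed by $i\le n$ and $u\in J_i$, define
$$\langle d,e\rangle=\frac1{nm}\sum_{i=1}^n\sum_{u\in J_i}d_i(u)e_i(u),\qquad\|e\|^2=\langle e,e\rangle .$$
For $H:U\to\mathbb R$ and $z\in\mathbb R^n$, define the arrays
$$\hat D_{q,t}=\Big(I_{i1}\big(q(u+t_i)\big)-I_{i0}\big(q(u)\big)\Big)_{i,u},\qquad e_t(H,z)=\Big(H(u+t_i)-H(u)-z_i\Big)_{i,u}.$$
Write $D_{q,t}=\mathbb E\hat D_{q,t}$ for fixed $(q,t)$. The array $\hat D_{q,t}$ is observable, while $e_t(h\circ q,\tau)$ is the candidate's error on the true scale.

**Proposition 1.** *Under A1–A3, every candidate satisfies*
$$D_{q,t}=w\cdot e_t(h\circ q,\tau)+R,$$
*where the product is entrywise, the entries of $w$ lie in $[1/\kappa,\kappa]$, and $\|R\|\le2\eta$.*

Prognosis thus enters only through positive weights. The next result shows that matching quantiles determines the effect function, although it need not determine $h$. For example, a constant effect $\tau_1$ remains constant when a small $\tau_1$-periodic function of $h$ is added to $h$.

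**Proposition 2.** *For all $t\in\mathbb D$, $H$ and $z$,*
$$\min_{c\in\mathbb R}\|z-ct\|_n\le2\|e_t(H,z)\|.$$
*If $H$ is nondecreasing with values in $[0,1]$, then $\min_{0\le c\le2}\|z-ct\|_n\le3\|e_t(H,z)\|$.*

**Corollary 1.** *Under A1 and A2, the functions $F_{ia}$ determine $\tau$ up to a positive factor. In particular, they determine every $\Theta_j$.*

### 2.4 Inference

**Preliminaries.** Searching over the scale means searching over $q$ and $H$, each with $4n$ coordinates. The following bound shows that this search costs only a logarithm. Let $V_{t,z}$ be the linear space of arrays $e_t(H,\gamma z)$, where $H:U\to\mathbb R$ and $\gamma\in\mathbb R$ are arbitrary.

**Proposition 3.** *Assume A3, and fix $t\in\mathbb D$, $z\in\mathbb R^n$ and $x>0$. With probability at least $1-e^{-x}$, simultaneously for all nondecreasing $q$ and all $e\in V_{t,z}$,*
$$\big|\langle\hat D_{q,t}-D_{q,t},e\rangle\big|\le C\,\frac{\log n+\sqrt x}{\sqrt n}\,\|e\| .$$

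The difficulty is that $\|e\|$ does not control $H$. When the $t_i$ lie near a lattice, a large and nearly periodic $H$ produces a small array. The proof isolates this periodic part and normalizes each of its Fourier modes separately, so no condition on the $t_i$ is needed.

**Estimator.** Let $\mathcal T\subseteq[-1/4,1/4]^n$ be any nonempty set of possible effect vectors. Our benchmark is the minimax risk of Gaussian regression,
$$\mathcal G(\mathcal T,\sigma^2)=\inf_{\tilde\tau}\sup_{\tau\in\mathcal T}\mathbb E\|\tilde\tau(\tau+\sigma\xi)-\tau\|_n^2,\qquad\xi\sim N(0,I_n).$$
For a sufficiently large constant $C_0$, set
$$r^2=\mathcal G(\mathcal T,C_0)+1/n,\qquad\delta^2=r^2+\eta^2+(\log n)^2/n .$$
Take a maximal subset of $\mathcal T$ with pairwise distances greater than $4r$. Round its entries toward zero to obtain $\mathcal N\subseteq\mathbb D$. For a sufficiently large constant $C_1$, call $t\in\mathcal N$ *accepted* if some $q$ satisfies
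$$\langle\hat D_{q,t},e_t(H,z)\rangle-\frac1{4\kappa}\|e_t(H,z)\|^2\le C_1\delta^2\quad\text{for all }H\text{ and all }z\in\mathcal N. \tag{1}$$
Let $\hat t$ be an accepted vector of smallest norm, or zero if none is accepted. Estimation by testing over a net follows Birgé (1983).

**Risk bounds.** Let $\mathcal R(\mathcal T)$ be the minimax value of $\mathbb E\mathcal L^2$ in an uncensored trial with assignment probability $1/2$. The infimum is over all estimators, and the supremum is over all laws satisfying A1 and A2 with $\tau\in\mathcal T$.

**Theorem 1.** *Under A1–A3, for every $\mathcal T$ and every $\tau\in\mathcal T$,*
$$\mathbb E\,\mathcal L(\hat t)^2\le C\left\{\mathcal G(\mathcal T,C_0)+\frac{(\log n)^2}{n}+\eta^2\right\}.$$
*If $\kappa\ge6$, then*
$$\mathcal G(\mathcal T,1/2)-\frac1n\ \le\ \mathcal R(\mathcal T)\ \le\ C\left\{\mathcal G(\mathcal T,C_0)+\frac{(\log n)^2}{n}\right\},$$
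*and the lower bound holds even when $h$ and all the $G_i$ are known.*

Every Gaussian regression risk bound therefore transfers to a trial. For any design, a $d$-dimensional linear class has risk $O(\{d+(\log n)^2\}/n)$. An $s$-sparse linear class has risk $O(\{s\log(ep/s)+(\log n)^2\}/n)$. A Hölder ball of smoothness $\alpha$ on $[0,1]^d$ has risk $O(n^{-2\alpha/(2\alpha+d)})$. The complexity of prognosis appears in none of these bounds.

**Corollary 2.** *Let $\hat\Theta_j$ be the sample correlation of $\hat t$ with covariate $j$. If $\tau$ is not constant, then*
$$\max_{j\le p}|\hat\Theta_j-\Theta_j|\le2\mathcal L(\hat t)/\operatorname{sd}_n(\tau).$$

## 3 Sparse Effects in High Dimensions

### 3.1 Problem Setting

Let $X\in[-1,1]^{n\times p}$ be the covariate matrix, possibly including an intercept.

**(A4)** *Linear effects: $\tau=X\beta$ with $\|\beta\|_1\le1/4$.*

**(A5)** *Sparsity: $\beta$ has at most $s$ nonzero entries. For some $\phi>0$, $\|Xv\|_n\ge\phi\|v\|_2$ whenever $v$ has at most $C_2s/\phi^2$ nonzero entries, where $C_2$ is a sufficiently large constant.*

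Criterion (1) is not convex in the candidate. However, $\langle\hat D_{q,t},e_t(f\circ q,Xb)\rangle$ is linear in $(f,b)$. It vanishes at the candidate's own scale and effects, and by Proposition 1 its expectation at the truth measures the candidate's squared error. Each wrong candidate therefore supplies a direction toward the truth. The Isotron of Kalai and Sastry (2009) exploits a similar property in single-index regression.

### 3.2 Inference

**Estimator.** Take as knots $y_0$, $y_1$ and the jump locations of the $I_{ia}$ between them. Let $\mathcal H$ be the set of continuous, nondecreasing functions $f$ that are linear between knots and satisfy $f(y_0)=0$ and $f(y_1)=1$. We identify $f$ with its values at the knots.

Suppose $b$ has at most $n$ nonzero entries and $\|b\|_1\le1/4$. Round its entries toward zero to multiples of $1/(nm)$, multiply by $X$, and round toward zero to multiples of $1/m$. The result $[b]$ lies in $\mathbb D$ and satisfies $\|[b]-Xb\|_\infty\le2/m$.

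Given a set $S$ of covariates, a radius $\rho$ and an integer $N\le n-|S|$, put
$$\mathcal B=\{b:\|b\|_1\le1/4,\ \|b_{S^c}\|_1\le\rho\}.$$
The routine $\mathrm{Fit}(S,\rho,N)$ starts at any $(f_1,b_1)\in\mathcal H\times\mathcal B$ and repeats the following steps for $k=1,\dots,n^3p$.

1. Set $q_k(u)=\min\{y:f_k(y)=u\}$.
2. Find $b_k'$ with at most $|S|+N$ nonzero entries, $\|b_k'\|_1\le1/4$ and $\|X(b_k'-b_k)\|_n\le\rho/\sqrt N$. Set $t_k=[b_k']$.
3. Take a projected gradient ascent step on $\mathcal H\times\mathcal B$, with step size $1/(np)$, for the linear function
$$\ell_k(f,b)=\langle\hat D_{q_k,t_k},e_{t_k}(f\circ q_k,Xb)\rangle .$$

The routine returns the $b_k'$ whose normalized fit $Xb_k'/\|Xb_k'\|_n$ is closest to the average normalized fit, with $0/0=0$. Step 2 is Maurey's sparsification (Pisier, 1981) and is made explicit in the proof.

Under A5, with $s$ and $\phi$ given, we run the routine $O(\log n)$ times. Each run takes for $S$ the $s$ largest coefficients in absolute value from the previous run, and the radii are specified in the proof. Restarting over shrinking $\ell_1$ sets follows Agarwal et al. (2012).

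**Risk bounds.**

**Theorem 2.** *Assume A1–A4. These procedures use a number of arithmetic operations and convex quadratic programs that is polynomial in $n$ and $p$. Each of the following holds with probability at least $1-1/n$.*

*(a) For every design $X$, one run returns $\hat b$ with*
$$\mathcal L(X\hat b)^2\le C\left\{\sqrt{\log(np)/n}+\eta^2\right\}.$$

*(b) Under A5, the restarted procedure returns $\hat b$ with*
$$\mathcal L(X\hat b)^2\le C\left\{\frac{s\log(np)}{\phi^2n}+\frac{(\log n)^2}{n}+\eta^2\right\}.$$
*If $\beta$ has exactly $s$ nonzero entries, each of magnitude at least $\mu$, then the $s$ largest entries of $|\hat b|$ include at most $2\mathcal L(X\hat b)^2/(\phi\mu)^2$ false discoveries.*

Consider a trial with $p\ge n$, $s\ge\log n$ and $\phi$ bounded below. The proportions of false and missed discoveries both vanish when $\mu/\sqrt{\log(p)/n}\to\infty$. This is the familiar signal strength for sparse linear regression, obtained here without a link function or a model for the main effects.

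## 4 Binary Outcomes

The preceding results use a continuum of outcome thresholds. With a single threshold, noncollapsibility rules out consistent estimation.

**Proposition 4.** *Let $n$ be even and let treatment be assigned with probability $1/2$. Suppose that $Y_i^{(a)}$ is binary, with $\mathbb P(Y_i^{(a)}=1)=\operatorname{expit}(f_i+a\tau_i)$ and unknown $f_i\in[-1,1]$. There is a class $\mathcal T$ with two elements over which the minimax value of $\mathbb E\mathcal L^2$ is bounded below by a positive constant independent of $n$.*

Such data arise by dichotomizing a continuous outcome that follows a proportional odds model. Before dichotomization, Theorem 1 gives risk $O((\log n)^2/n)$ for the same class.

## 5 Discussion

When a treatment acts additively on some scale, a randomized trial recovers the pattern of its effects at the rate of ordinary regression. Neither the scale nor prognosis has to be modeled. In particular, the noncollapsibility of the hazard ratio does not obstruct the discovery of its modifiers.

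The results have limitations. They assume that a common scale exists, although departures from it can be absorbed into $\eta$. They recover effects only up to a positive factor. In the Cox model, that factor converts $\tau$ into log hazard ratios, and its estimation is known to be irregular under unrestricted frailty (Hahn, 1994). Corollary 2 is a simultaneous bound and may not be optimal for a single TEM-VIP. We have not derived limiting distributions or $p$-values, and we do not know whether the $(\log n)^2/n$ term can be reduced to $1/n$. Finally, the constants and iteration counts are not tuned for practice, and the algorithm has not been evaluated numerically.

## Appendix

For an array $e$, write $|e_i|^2=m^{-1}\sum_{u\in J_i}e_i(u)^2$, so that $\|e\|^2=n^{-1}\sum_i|e_i|^2$. Note that $3m/4\le|J_i|\le m$.

### Proposition 1

*Proof.* Put $H=h\circ q$. By A1,
$$F_{i1}\big(q(u+t_i)\big)-F_{i0}\big(q(u)\big)=G_i\big(H(u+t_i)-\tau_i\big)-G_i\big(H(u)\big).$$
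Both arguments of $G_i$ lie in $[-1/4,5/4]$, and their difference is the $(i,u)$ entry of $e_t(H,\tau)$. A2 supplies $w$, and A3 bounds $R$. ∎

### Proposition 2

*Proof.* Let $e=e_t(H,z)$. If $t=0$, then $\|e\|=\|z\|_n$ and both claims hold. Suppose that $t\ne0$.

Let $\mathsf E$ be the shift by $1/m$, and let $\mathsf S_i=(\mathsf E^{mt_i}-1)/\{m(\mathsf E-1)\}$. Up to sign, this operator is $1/m$ times a sum of $m|t_i|$ shifts, and it maps the constant $1$ to $t_i$. Since shifts commute,
$$\mathsf S_j(\mathsf E^{mt_i}-1)H=\mathsf S_i(\mathsf E^{mt_j}-1)H .$$
Hence
$$t_jz_i-t_iz_j=(\mathsf S_ie_j)(u)-(\mathsf S_je_i)(u)$$
whenever $u$, $u+t_i$, $u+t_j$ and $u+t_i+t_j$ all belong to $U$. There are at least $m/2$ such $u$. Averaging over them and applying Cauchy–Schwarz gives
$$|t_jz_i-t_iz_j|\le\sqrt2\,\big(|t_i||e_j|+|t_j||e_i|\big).$$
By Lagrange's identity,
$$\|t\|_n^2\min_c\|z-ct\|_n^2=\frac1{2n^2}\sum_{i,j}(t_jz_i-t_iz_j)^2\le4\|t\|_n^2\|e\|^2 .$$
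This proves the first claim.

Now let $H$ be nondecreasing with values in $[0,1]$. By telescoping, the average of $H(u+t_i)-H(u)$ over $J_i$ equals $c_it_i$ for some $c_i\in[0,4/3]$. Thus $|z_i-c_it_i|^2\le\frac43|e_i|^2$. The projection of $(c_it_i)_i$ onto the line through $t$ is $ct$ for some $c\in[0,4/3]$. The component of $z-ct$ along $t$ therefore has squared norm at most $\frac43\|e\|^2$. The orthogonal component has squared norm at most $4\|e\|^2$ by the first claim. ∎

### Corollary 1

*Proof.* Propositions 1 and 2 hold for every multiple $m$ of four. Apply them with the $F_{ia}$ in place of $\mathbb EI_{ia}$. Let $(h',\tau')$ be a second representation, take $q=(h')^{-1}$, and let $t$ be $\tau'$ rounded toward zero.

The second representation gives $\|D_{q,t}\|\le\kappa/m$. The first then gives $\|e_t(h\circ q,\tau)\|\le\kappa^2/m$. Letting $m\to\infty$ in Proposition 2 shows that $\tau=c\tau'$ for some $c\in[0,2]$. By symmetry, $\tau$ and $\tau'$ both vanish or $c>0$. ∎

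### Proposition 3

*Proof.* Multiply the grid and the shifts by $m$, so that $U=\{1,\dots,m\}$ and the $t_i$ are integers with $|t_i|\le m/4$.

*Step 1: Reduction.* Let $\mathsf Z$ be the supremum of $\langle\hat D_{q,t}-D_{q,t},e\rangle$ over $q$ and over $e\in V_{t,z}$ with $\|e\|\le1$. By right continuity, it equals a countable supremum.

We use the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26). Consider a supremum of sums of independent terms, and suppose that in each sum the squared lengths of the terms' ranges total at most $v$. Then the supremum exceeds its mean by $2\sqrt{vx}$ with probability at most $e^{-x}$.

Here the $i$th term has a range of length at most $8M|e_i|/n$, so $v=64M^2/n$. It remains to show that $\mathbb E\mathsf Z\le C\log n/\sqrt n$.

Symmetrize with independent signs $\varepsilon_i$, condition on the data, and treat the at most four indicator terms in $\hat D$ separately. For a treated term, the substitution $u'=u+t_i$ gives a term of the control form, with an array in $V_{-t,z}$ of the same norm. Also, $\{u:Z_i\le q(u)\}=\{u:u\ge\chi(Z_i)\}$ for a nondecreasing integer-valued function $\chi$. It therefore suffices to prove, for fixed $Z_i$ and $|\omega_i|\le M$, that
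$$\mathbb E\sup_{\chi,\ \|e\|\le1}\Big|\sum_i\varepsilon_i\omega_i\sum_{u\in J_i,\ u\ge\chi(Z_i)}e_i(u)\Big|\le Cm\sqrt n\log n . \tag{S1}$$

*Step 2: One frequency.* Let $B$ be an interval of at most $\ell$ integers. Let $L$ and $k$ be integers with $\ell\le L\le9\ell$ and $|k|\le L/2$. For a fixed Euclidean unit vector $a\in\mathbb C^n$, put
$$\Xi=\sup_\chi\Big|\sum_i\varepsilon_i\omega_ia_i\,\varphi_i\big(\chi(Z_i)\big)\Big|,\qquad\varphi_i(v)=\sum_{u\in B\cap J_i,\ u\ge v}\exp(2\pi\mathrm iku/L).$$
We claim that
$$\mathbb E\,\Xi^2\le C\ell^2/(1+|k|). \tag{S2}$$

Each $\varphi_i$ is a geometric sum over an interval, so $|\varphi_i|\le R_k:=9\ell/(1+|k|)$. It is also 1-Lipschitz on the integers. Clipping $\chi$ to $[\min B,\max B+1]$ does not change $\varphi_i\circ\chi$.

Monotone functions with values in an interval of length $\ell$ have $\epsilon$-entropy at most $C\ell/\epsilon$ in $L_2(Q)$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this with $Q=\sum_i|a_i|^2\delta_{Z_i}$. The vectors $(\omega_ia_i\varphi_i(\chi(Z_i)))_i$ then form a set that contains zero, has radius at most $MR_k$, and has Euclidean $M\epsilon$-entropy at most $C\ell/\epsilon$. Dudley's entropy bound gives
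$$(\mathbb E\,\Xi^2)^{1/2}\le C\int_0^{2R_k}\sqrt{\ell/\epsilon}\,d\epsilon\le C\sqrt{\ell R_k},$$
which is (S2).

*Step 3: A local expansion.* For $\ell=1,2,4,\dots$, let $S_\ell=\{i:\ell\le|t_i|<2\ell\}$. Fix a nonempty $S_\ell$, so that $\ell\le m/4$.

Split $U$ into consecutive blocks $B$ of length $\ell$, the last possibly shorter. There are at most $2m/\ell$ blocks. Let $B^+$ be the set of points of $U$ within distance $4\ell$ of $B$. Then $4\ell\le|B^+|\le9\ell$, and each point lies in at most nine of the sets $B^+$. Define
$$E_{i,B}=\sum_{u:\ u,\,u+t_i\in B^+}e_i(u)^2,\qquad E_B=\sum_{i\in S_\ell}E_{i,B}.$$

Fix $B$ and a reference patient $j\in S_\ell$, and write $e=e_t(H,\gamma z)$. The function $H_0(u)=H(u)-\gamma z_ju/t_j$ satisfies $H_0(u+t_j)-H_0(u)=e_j(u)$. Let $\zeta$ be the function of period $L=|t_j|$ that agrees with $H_0$ on the first $L$ points of $B^+$, and put $\psi=H_0-\zeta$ on $B^+$.

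Each value of $\psi$ is a signed sum of at most nine values of $e_j$, and each value of $e_j$ is used at most nine times. Thus
$$\sum_{u\in B^+}\psi(u)^2\le81E_{j,B}.$$
For $i\in S_\ell$ and $u,u+t_i\in B^+$, we have
$$e_i(u)=\pi_i(u)+\psi(u+t_i)-\psi(u),\qquad\pi_i(u)=\gamma\Big(\frac{z_jt_i}{t_j}-z_i\Big)+\zeta(u+t_i)-\zeta(u).$$

Expanding $\zeta$ in its discrete Fourier series gives
$$\pi_i(u)=\sum_{-L/2<k\le L/2}c_k\,a_{ki}\exp(2\pi\mathrm iku/L).$$
Here $a_0$ is the unit vector proportional to $(z_jt_i/t_j-z_i)_{i\in S_\ell}$. For $k\ne0$, $a_k$ is the unit vector proportional to $(\exp(2\pi\mathrm ikt_i/L)-1)_{i\in S_\ell}$. Terms whose vector vanishes are omitted. The vectors $a_k$ do not depend on $H$ or $\gamma$.

For each $i$, the interval $\{u:u,u+t_i\in B^+\}$ has more than $2\ell$ points, so it contains a full period of $\pi_i$. Parseval's identity, summed over $i$, yields
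$$L\sum_k|c_k|^2\le2E_B+8|S_\ell|\sum_{u\in B^+}\psi(u)^2 .$$

Next expand $\psi$ with period $L'=|B^+|$. This expresses $\psi(u+t_i)-\psi(u)$ in the same form, with fixed unit vectors $a_k'$ and coefficients satisfying
$$L'\sum_k|c_k'|^2\le4|S_\ell|\sum_{u\in B^+}\psi(u)^2 .$$
The squared coefficients of the two expansions therefore sum to at most $C(E_B+|S_\ell|E_{j,B})/\ell$.

*Step 4: Summation.* If $i\in S_\ell$ and $u\in B\cap J_i$, then $u$ and $u+t_i$ lie in $B^+$, so the expansions apply. By Cauchy–Schwarz, these pairs $(i,u)$ contribute at most
$$C\big\{(E_B+|S_\ell|E_{j,B})/\ell\big\}^{1/2}\Lambda_{B,j}$$
to the sum in (S1). Here $\Lambda_{B,j}^2$ is the sum of the variables $\Xi^2$ over the frequencies of both expansions. It does not depend on $e$ or $\chi$, and (S2) gives $\mathbb E\Lambda_{B,j}^2\le C\ell^2\log m$.

This bound holds for every $j\in S_\ell$. Averaging over $j$ bounds the contribution by $C(E_B/\ell)^{1/2}\Lambda_B$, where $\Lambda_B^2$ is the average of the $\Lambda_{B,j}^2$.

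Patients with $t_i=0$ have $e_i(u)=-\gamma z_i$. They satisfy the same bound with the single block $B=B^+=U$, $\ell=m$ and the single frequency $k=0$.

Summing over all groups and blocks, we have $\sum E_B\le9nm$ when $\|e\|\le1$. There are $O(\log m)$ groups, so
$$\mathbb E\sum\frac{\Lambda_B^2}{\ell}\le C\sum_{\text{groups}}\frac m\ell\cdot\ell\log m\le Cm(\log m)^2 .$$
A final application of Cauchy–Schwarz proves (S1). ∎

### Theorem 1

*Proof.* Write $\sigma^2=C_0\ge1$. Since $1/m\le r$, there is $t^*\in\mathcal N$ with $\|t^*-\tau\|_n\le5r$. Let $d(z)$ be the distance in $\|\cdot\|_n$ from $z$ to $\mathbb Rt^*$.

*Counting the net.* Some Gaussian estimator has maximum risk at most $r^2$. By Markov's inequality, it identifies an element of any $4r$-separated subset of $\mathcal T$ with error probability at most $1/4$. If that subset lies in a ball of radius $\rho$, Fano's inequality bounds the logarithm of its size by
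$$\frac43\Big(\frac{n\rho^2}{2\sigma^2}+\log2\Big)\le1+\frac{n\rho^2}{\sigma^2}.$$

The segment $\{v\in\mathbb Rt^*:\|v\|_n\le1/4\}$ is covered by at most $\sqrt n$ balls of radius $r$. Allowing for rounding, it follows that for $\rho\ge r$,
$$\#\{z\in\mathcal N:d(z)\le\rho\}\le\sqrt n\exp(1+9n\rho^2/\sigma^2).$$
Put $x(z)=3\log n+9n\{d(z)^2+r^2\}/\sigma^2$. Grouping the points according to $(k-1)r^2\le d(z)^2\le kr^2$, for $k\le n$, gives $\sum_ze^{-x(z)}\le3/n$.

Apply Proposition 3 with $x=x(z)$ to the pairs $(t^*,z)$ and $(z,t^*)$, for every $z\in\mathcal N$. With probability at least $1-6/n$, all the corresponding noise terms are at most $C\{\delta+d(z)/\sigma\}\|e\|$. Choose $\sigma$ so large that, on this event,
$$|\langle\hat D-D,e\rangle|\le C\delta\|e\|+\frac1{8\kappa}\|e\|^2\quad\text{whenever }d(z)\le2\|e\| . \tag{S3}$$

*The vector $t^*$ is accepted.* Take $q=h^{-1}$. The entries of $e_{t^*}(h\circ q,\tau)$ are $t_i^*-\tau_i$, so Proposition 1 gives $\|D_{q,t^*}\|\le C\delta$. For every $e=e_{t^*}(H,z)$, Proposition 2 gives $d(z)\le2\|e\|$. By (S3), the left side of (1) is at most
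$$C\delta\|e\|-\frac1{8\kappa}\|e\|^2\le C_1\delta^2$$
for a suitable $C_1$.

*The selected vector is accurate.* Since $t^*$ is accepted, $\|\hat t\|_n\le\|t^*\|_n$. Let $\hat q$ satisfy (1) for $\hat t$, and put $e=e_{\hat t}(h\circ\hat q,t^*)$. The norm inequality and Proposition 2 imply
$$d(\hat t)\le\min_c\|t^*-c\hat t\|_n\le2\|e\|,$$
so (S3) applies. Proposition 1 gives $\langle D_{\hat q,\hat t},e\rangle\ge\|e\|^2/\kappa-C\delta\|e\|$. Combining these bounds with (1) yields
$$\frac5{8\kappa}\|e\|^2\le C\delta\|e\|+C_1\delta^2 .$$
Thus $\|e\|\le C\delta$. By Proposition 2, $\mathcal L(\hat t)\le3\|e\|+5r\le C\delta$. Outside the event, $\mathcal L\le1/4$. This proves the upper bounds.

*Lower bound.* After rescaling the window to $[0,1]$, take $h(y)=y$ and let every $G_i$ be the standard normal distribution function. A2 holds when $\kappa\ge6$.

Suppose we observe $Z\sim N(\tau,I_n/2)$. Adding and subtracting an independent $N(0,I_n/2)$ vector produces independent $Z',Z''\sim N(\tau,I_n)$. Simulate a trial by giving each treated patient the outcome $Z_i'$ and each control a fresh standard normal outcome.

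Let $t$ be any estimate computed from this trial, and project $Z''$ onto $\mathbb Rt$. The resulting estimator of $\tau$ has risk at most $\mathbb E\mathcal L(t)^2+1/n$. Randomization cannot lower the minimax risk under squared loss, so $\mathcal G(\mathcal T,1/2)\le\mathcal R(\mathcal T)+1/n$. ∎

### Corollary 2

*Proof.* Write $v^\circ=v/\|v\|_n$, with $0^\circ=0$. For $v\ne0$, the triangle inequality gives
$$\min_{c\ge0}\|v-ct\|_n\le\|v\|_n\|v^\circ-t^\circ\|_n\le2\min_{c\ge0}\|v-ct\|_n . \tag{S4}$$
Apply the second inequality to the centered versions of $\tau$ and $\hat t$. Centering is a contraction, and each correlation is an inner product with a vector of norm at most one. ∎

### Theorem 2

*Proof.* We first analyze one run, assuming that $\beta\in\mathcal B$ and $|S|+N\le s'\le n$. In this proof, put
$$\delta^2=\eta^2+\{s'\log(np)+(\log n)^2\}/n .$$

*Sparsification.* Given $b\in\mathcal B$, let $v=b_{S^c}$. If $v=0$, set $b''=b$. Otherwise, draw $N$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)$ times the $j$th coordinate vector with probability $|v_j|/\|v\|_1$. Let $b''$ be $b_S$ plus their average.

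Then $b''$ has at most $s'$ nonzero entries and $\|b''\|_1\le1/4$. Writing $\mathbb E''$ for expectation over these draws,
$$\mathbb E''b''=b,\qquad\mathbb E''\|X(b''-b)\|_n^2\le\rho^2/N .$$
Fixing the draws one at a time to minimize this conditional expectation implements Step 2 in polynomial time.

*A uniform event.* As $b$ ranges over $s'$-sparse vectors with $\|b\|_1\le1/4$, the vector $[b]$ takes at most $(pnm)^{s'}$ values. Apply Proposition 3 to all pairs $(t,z)$ in which $t$ is one of these values and $z$ is one of these values or $\tau$. With probability at least $1-1/n$, every resulting noise term is at most $C\delta\|e\|$. We work on this event, which does not depend on $S$ or $\rho$.

*Regret.* Projected online gradient ascent with $K$ steps of size $\alpha$, domain diameter $\Delta$ and gradient norms at most $\Gamma$ has average regret at most $\Delta^2/(2\alpha K)+\alpha\Gamma^2/2$ (Zinkevich, 2003). Here $\Delta^2\le Cn$ and $\Gamma^2\le Cp$. Let $\bar h\in\mathcal H$ interpolate $h$ at the knots. Then
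$$\frac1K\sum_k\{\ell_k(\bar h,\beta)-\ell_k(f_k,b_k)\}\le C/n . \tag{S5}$$

The increasing homeomorphism $h^{-1}\circ\bar h$ fixes every knot. Hence the cutpoints $\tilde q_k=h^{-1}\circ\bar h\circ q_k$ satisfy
$$\hat D_{\tilde q_k,t_k}=\hat D_{q_k,t_k},\qquad h\circ\tilde q_k=\bar h\circ q_k .$$
Put $e_k=e_{t_k}(h\circ\tilde q_k,\tau)$. The event is uniform in the cutpoints, so Proposition 1 gives
$$\ell_k(\bar h,\beta)\ge\|e_k\|^2/\kappa-C\delta\|e_k\| .$$

Next, $f_k\circ q_k$ is the identity on $U$, and $e_{t_k}(\mathrm{id},z)$ has entries $t_{ki}-z_i$. Let $b''$ be the random sparsification of $b_k$. Linearity and the rounding bound give
$$\begin{aligned}\ell_k(f_k,b_k)&\le\mathbb E''\big\langle\hat D_{\tilde q_k,t_k},e_{t_k}(\mathrm{id},[b''])\big\rangle+C/m\\&\le(\kappa\|e_k\|+C\delta)\,\mathbb E''\|t_k-[b'']\|_n+C/m\\&\le(\kappa\|e_k\|+C\delta)\big(2\rho/\sqrt N+4/m\big)+C/m .\end{aligned}$$
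Substituting both bounds into (S5) and completing the square yields
$$\frac1K\sum_k\|e_k\|^2\le C(\rho^2/N+\delta^2).$$
Proposition 2 gives $\mathcal L(Xb_k')\le3\|e_k\|+4/m$.

*Selecting an iterate.* If $\tau=0$, the loss is zero. Otherwise, let $v_k=(Xb_k')^\circ$, and let $\bar v$ be their average. The selected index $\hat k$ satisfies
$$\|v_{\hat k}-\tau^\circ\|_n^2\le\frac2K\sum_k\|v_k-\bar v\|_n^2+2\|\bar v-\tau^\circ\|_n^2=\frac2K\sum_k\|v_k-\tau^\circ\|_n^2 .$$
By (S4), the output obeys
$$\mathcal L(X\hat b)^2\le C_3(\rho^2/N+\delta^2). \tag{S6}$$

*Part (a).* Take $S=\varnothing$, $\rho=1/4$ and $s'=N=\lceil\{n/\log(np)\}^{1/2}\rceil$ in (S6). This gives the claim when $\log(np)\le n$. Otherwise, the claim follows from $\mathcal L\le1/4$.

*Part (b).* Note that $\phi\le1$. Take $N=\lceil8C_3s/\phi^2\rceil$ and $s'=s+N$. If $s'>n$, the claims hold for $\hat b=0$, so suppose that $s'\le n$. Choose $C_2$ large enough that A5 applies to $(2s+N)$-sparse vectors.

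After a run, let $\hat S$ index the $s$ largest entries of $|\hat b|$, and let $c\ge0$ attain $\mathcal L(X\hat b)$. Match each $j\in\operatorname{supp}\beta\setminus\hat S$ with a distinct $j'\in\hat S\setminus\operatorname{supp}\beta$. Since $|\beta_j|\le|\beta_j-c\hat b_j|+|c\hat b_{j'}|$,
$$\|\beta_{\hat S^c}\|_2^2\le2\|\beta-c\hat b\|_2^2\le2\mathcal L(X\hat b)^2/\phi^2 . \tag{S7}$$

Start with $S=\varnothing$ and $\rho=1/4$. After each run, set $S=\hat S$ and
$$\rho_{\mathrm{new}}^2=2C_3s\phi^{-2}(\rho^2/N+\delta^2).$$
By (S6), (S7) and Cauchy–Schwarz, $\|\beta_{\hat S^c}\|_1\le\rho_{\mathrm{new}}$, so $\beta$ remains feasible. Moreover,
$$\rho_{\mathrm{new}}^2/N\le(\rho^2/N+\delta^2)/4 .$$
After $\lceil\log n\rceil$ updates, $\rho^2/N\le1/n+\delta^2/3$. One further run gives the risk bound by (S6).

If $\beta$ has exactly $s$ nonzero entries, the numbers of false and missed discoveries are equal. Each is at most $\|\beta_{\hat S^c}\|_2^2/\mu^2$, and (S7) completes the proof. ∎

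### Proposition 4

*Proof.* Define $\theta'\approx0.197$ by
$$\operatorname{expit}(\theta')=\tfrac12\{\operatorname{expit}(5/4)+\operatorname{expit}(-3/4)\}.$$
Under the first hypothesis, $\tau_i=1/4$ for all $i$. Draw $f_i$ independently and uniformly from $\{-1,1\}$ in the first half of the sample, and set $f_i=0$ in the second half. Under the second hypothesis, every $f_i$ is zero, and $\tau_i$ equals $\theta'$ in the first half and $1/4$ in the second.

After averaging over the $f_i$, the data have the same law under both hypotheses. The two effect vectors have positive norms and form a positive angle, none of which depends on $n$. For every $t$, the two squared losses therefore sum to at least a fixed positive constant. Taking expectations under the common law proves the claim. ∎
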